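\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{step}{Step}
\numberwithin{equation}{section}

\title[Freezing expansions for Jacobi ensembles]{Divergence and optimal truncation
of freezing expansions for Jacobi ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

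\begin{document}

\begin{abstract}
Fix $N\ge2$, $a\ge0$ and $b>0$. By a central limit theorem of Hermann and Voit, the $N$ ordered
eigenvalues of the $\beta$-Jacobi ensemble with multiplicities $\kappa\cdot(a,b,1)$ have Gaussian
fluctuations around the zeros $z_1<\dots<z_N$ of a Jacobi polynomial as $\kappa\to\infty$.
We determine how far the drift and the variances in this theorem can be improved by further terms
of their expansions in $1/\kappa$. For the variance of the $j$-th eigenvalue the expansion diverges,
and the least error that a partial sum attains uniformly on $[\kappa,\infty[$ is asymptotic to
$$\bigl((z_{j+1}-z_j)^2+(z_j-z_{j-1})^2\bigr)\frac{e^{-\pi\kappa}}{\pi\sqrt{2\kappa}}
\qquad(z_0:=z_1,\ z_{N+1}:=z_N).$$
The means have the same exponent $\pi$, except for the middle eigenvalue when $a=0$.
In trigonometric coordinates the two extreme particles have the exponents $\pi\min(1,b)$ and
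$\pi\min(1,a+b)$ instead. The mean of any polynomial in the ordered eigenvalues either is rational in
$\kappa$ or has a divergent expansion with exponent $\pi$. All these expansions are Borel summable.

We also prove the result on variances for $\beta$-Hermite and $\beta$-Laguerre ensembles.
\end{abstract}

\maketitle

\section{Introduction}

We give sharp lower bounds for the error of higher order corrections to the freezing central limit
theorem (CLT) for $\beta$-Jacobi ensembles. Throughout, $N\ge2$, $a\ge0$ and $b>0$ are fixed, and
$\mu_\kappa$ is the probability measure on the alcove
$A:=\{x\in\R^N\,|\,-1\le x_1\le\dots\le x_N\le1\}$ with density proportional to
\begin{equation}\label{density}
\prod_{i<j}(x_j-x_i)^{\kappa}\prod_{i=1}^N(1-x_i)^{\frac{\kappa(a+b)-1}{2}}(1+x_i)^{\frac{\kappa b-1}{2}}.
\end{equation}
Let $z_1<\dots<z_N$ be the zeros of the Jacobi polynomial $P_N^{(a+b-1,b-1)}$, and let $X_\kappa$ have
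the law $\mu_\kappa$. Hermann and Voit \cite{HV1} proved that $\sqrt\kappa(X_\kappa-z)$ is asymptotically
normal for $\kappa\to\infty$. They computed the inverse covariance matrix and diagonalized it in the
trigonometric coordinates $x_j=\cos 2t_j$.

The drift and the variances in this CLT are the leading terms of asymptotic series in $1/\kappa$.
One may hope that these series converge, because the means of symmetric polynomials are rational
functions of $\kappa$. We show that for individual eigenvalues they diverge, apart from one trivial
case, and we find the asymptotics of the best accuracy which their partial sums provide. In the
coordinates $x_j$ it is $e^{-\pi\kappa}$ times a power of $\kappa$, for all $N,a,b$.
For $b<1$ the trigonometric coordinates, which are the simpler ones in the CLT, give an exponentially
worse accuracy for the first particle.

Freezing CLTs for Hermite and Laguerre ensembles are due to Dumitriu and Edelman \cite{DE}; see
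also \cite{Vo}, and \cite{BG} for the Jacobi corners process. Later work treats the Gaussian limits
for $N\to\infty$ \cite{AHV, GK, HV2}, dynamical versions \cite{NTW}, and further ensembles \cite{AV}.
Forrester \cite{F} studies low temperature expansions of symmetric statistics by loop equations.
Comtet, Le Doussal and Smith \cite{CLS} compute the first corrections in $1/\beta$ to the mean and
the variance of the Tracy--Widom law by perturbation theory. We know of no earlier result on the large
orders or on the best truncation of the freezing expansions of individual eigenvalues.

Our main tool is a reflection formula. It compares the mean of a function $f$, continued to
imaginary $\kappa$, with an integral over a complex contour by means of a sum over the affine Weyl
group. The idea of pushing such a contour onto $\R^N$ and collecting one phase for each hyperplane
crossed is classical. The phases are the entries of Varchenko's bilinear form \cite{Va}; see
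\cite{FHV} for Macdonald--Mehta integrals and \cite{M} for a recent use. The Stokes phenomenon of
Euler-type integrals with large exponents is studied by Kervyn and Stieberger \cite{KS} for string
amplitudes. The passage from an exponentially small jump to the late coefficients is the Cauchy--Heine
method \cite{Ba}, and the model for our error estimates is Stirling's series \cite{Bo}.

The parameters are those of \cite{HV1}, so $\kappa$ is the Dyson index. All constants
below may depend on $N,a,b$ and on the function under study; we claim no uniformity in $N$.

Section 2 contains the results in algebraic and trigonometric coordinates, followed by the Hermite and
Laguerre cases. The proofs are given in Section 3.

\section{Divergent expansions in the freezing regime}

On $\tilde A:=\{t\in\R^N\,|\,\frac\pi2\ge t_1\ge\dots\ge t_N\ge0\}$ consider the following affine functions
$\rho$ with weights $\nu_\rho$:
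$$t_i\pm t_j\ \ (i<j,\ \text{weight }1),\qquad t_i\ \ (\text{weight }a+b),\qquad
\tfrac\pi2-t_i\ \ (\text{weight }b).$$
They map the interior of $\tilde A$ into $]0,\pi[$. Put
$$\Phi(t):=\prod_\rho|\sin\rho(t)|^{\nu_\rho}\qquad(t\in\R^N).$$
For $\kappa\ge0$ we write $\E_\kappa$ and $\Var_\kappa$ for mean and variance under the probability
measure on $\tilde A$ with density proportional to $\Phi^\kappa$. Under this measure the functions
$x_j:=\cos2t_j$ have the joint law $\mu_\kappa$. We use three facts from Section 2 of \cite{HV1}.
The function $\Phi$ has a unique maximum on $\tilde A$, at the interior point $\tau$ with
$\cos2\tau_j=z_j$. For continuous $f$ we have $\E_\kappa f\to f(\tau)$. Finally, the zeros satisfy the
equations of Stieltjes,
\begin{equation}\label{stieltjes}
\sum_{l\ne i}\frac1{z_i-z_l}=\frac{(a+2b)z_i+a}{2(1-z_i^2)}\qquad(i=1,\dots,N).
\end{equation}

The reflections in the walls of $\tilde A$ are
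$$s_0:t_1\mapsto\pi-t_1,\qquad s_i:t_i\leftrightarrow t_{i+1}\ \ (0<i<N),\qquad s_N:t_N\mapsto-t_N.$$
We give them the weights $\ell_0:=b$, $\ell_1=\dots=\ell_{N-1}:=1$ and $\ell_N:=a+b$. They generate an
affine Weyl group $W$ which leaves $\Phi$ invariant. Let $\cF$ be the algebra of real polynomials in
$t_1,\dots,t_N,x_1,\dots,x_N$, regarded as functions of $t$. It is stable under $W$. For $f\in\cF$ put
$$\ell(f):=\min\{\ell_i\,|\,f\circ s_i\ne f\}\qquad(\min\emptyset:=\infty).$$
Thus $\ell(x_j)=1$ for all $j$, while
\begin{equation}\label{ell-t}
\ell(t_1)=\min(1,b),\qquad \ell(t_j)=1\ \ (1<j<N),\qquad \ell(t_N)=\min(1,a+b).
\end{equation}

We first record that the expansions exist and lose no information.

\begin{proposition}\label{borel}
Let $f\in\cF$, and let $F(\kappa)$ be $\E_\kappa f$ or $\Var_\kappa f$. Then $F$ has an asymptotic
expansion $\sum_{n\ge0}c_n\kappa^{-n}$. The series $B(\xi):=\sum_n c_n\xi^n/n!$ converges near $0$ and
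continues analytically along $[0,\infty[$, and for all sufficiently large $\kappa$,
\begin{equation}\label{borelsum}
F(\kappa)=\kappa\int_0^\infty e^{-\kappa\xi}B(\xi)\,d\xi.
\end{equation}
\end{proposition}

For a function $F$ with such an expansion, put
$$R_n(\kappa):=F(\kappa)-\sum_{k<n}c_k\kappa^{-k},\qquad
\varepsilon_F(\kappa):=\inf_{n\ge1}\ \sup_{\kappa'\ge\kappa}|R_n(\kappa')|.$$
So $\varepsilon_F(\kappa)$ is the best accuracy which a partial sum provides on $[\kappa,\infty[$,
where the number of terms may depend on $\kappa$. The supremum disregards accidental zeros of $R_n$.

\begin{definition}
Let $\omega>0$, $r\in\{0,1,2,\dots\}$ and $d\in\R\setminus\{0\}$. We say that $F$ is of
\emph{type} $(\omega,r,d)$, with \emph{exponent} $\omega$, if
\begin{align}
c_n&=\frac d\pi\,\frac{\Gamma(n-r)}{\omega^{n-r}}\Bigl(\sin\frac{(n-r)\pi}2+O(1/n)\Bigr)
&&(n\to\infty),\label{type1}\\
\varepsilon_F(\kappa)&\sim\frac{|d|}{\sqrt{2\pi\omega}}\,\kappa^{-r-1/2}e^{-\omega\kappa}
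&&(\kappa\to\infty).\label{type2}
\end{align}
\end{definition}

In this case the series diverges for every $\kappa$, and (\ref{type2}) is a lower bound for all partial
sums. The proof will show that it is attained with $n=\omega\kappa+O(1)$ terms.
Our main result concerns the variances. We put $z_0:=z_1$ and $z_{N+1}:=z_N$.

\begin{theorem}\label{variances}
Let $f$ be a nonzero real linear form in $t_1,\dots,t_N$, or a real linear form in $x_1,\dots,x_N$
which is not a multiple of $x_1+\dots+x_N$. Then $\Var_\kappa f$ is of type $(\pi\ell(f),0,d)$ with
\begin{equation}\label{dvar}
d=-\sum_{i:\ \ell_i=\ell(f)}\bigl(f(\tau)-f(s_i\tau)\bigr)^2<0.
\end{equation}
In particular, $\Var_\kappa x_j$ is of type $\bigl(\pi,0,-(z_{j+1}-z_j)^2-(z_j-z_{j-1})^2\bigr)$ for
$j=1,\dots,N$.
\end{theorem}

This includes the normal modes, i.e., the linear forms in $t$ given by the eigenvectors in \cite{HV1}.
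For the drift the leading constant may vanish, but the exponent is the same.

\begin{theorem}\label{means}
Let $1\le j\le N$. If $a=0$ and $2j=N+1$, then $\E_\kappa x_j=0$ and $\E_\kappa t_j=\pi/4$ for all
$\kappa$. In all other cases, $\E_\kappa x_j$ is of type $(\pi,r,d)$ and $\E_\kappa t_j$ is of type
$(\pi\ell(t_j),r',d')$ for some $r,d,r',d'$. If $2z_j-z_{j-1}-z_{j+1}\ne0$, then $r=0$ and $d$ is
this number.
\end{theorem}

In algebraic coordinates there is no intermediate behavior, whatever polynomial one takes.

\begin{theorem}\label{dichotomy}
Let $f$ be a real polynomial in $x_1,\dots,x_N$, and let $f^{\rm sym}$ be its average over all
permutations of the variables. Then exactly one of the following holds.
\begin{enumerate}
\item $\E_\kappa f=\E_\kappa f^{\rm sym}$ for all $\kappa\ge0$, and this is a rational function of $\kappa$.
\item $\E_\kappa f$ is of type $(\pi,r,d)$ for some $r$ and $d$.
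\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{means} also limits the Edgeworth expansions in the CLT of \cite{HV1}. Taylor expansion of the
density of $\sqrt\kappa(X_\kappa-z)$ gives signed measures
$\gamma_{m,\kappa}=(1+\sum_{k=1}^m\kappa^{-k/2}Q_k)\gamma$, where $\gamma$ is the Gaussian limit and the
$Q_k$ are polynomials. By Laplace's method the expansion may be integrated termwise against the first
coordinate $y_1$. Hence $z_1+\kappa^{-1/2}\int y_1\,d\gamma_{m,\kappa}$ is a partial sum of the series
for $\E_\kappa x_1$. Let $D_m(\kappa)$ be the Kantorovich distance between $\gamma_{m,\kappa}$ and the
law of $\sqrt\kappa(X_\kappa-z)$, i.e., the supremum of the errors for $1$-Lipschitz test functions.
The test function $y_1$ gives
$$\inf_{m\ge0}\ \sup_{\kappa'\ge\kappa}D_m(\kappa')\ \ge\ (1+o(1))\,\frac{z_2-z_1}{\pi\sqrt2}\,e^{-\pi\kappa}.$$
\end{remark}

We now turn to the Hermite and Laguerre ensembles. Up to scaling, their densities in the
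coordinates of \cite{Vo} are proportional to
\begin{equation}\label{HL}
\Bigl(e^{-|t|^2/2}\prod_{i<j}(t_i-t_j)\Bigr)^\kappa\quad\text{and}\quad
\Bigl(e^{-|t|^2/2}\prod_{i<j}(t_i^2-t_j^2)\prod_it_i^b\Bigr)^\kappa
\end{equation}
on the chambers $t_1\ge\dots\ge t_N$ and $t_1\ge\dots\ge t_N\ge0$ respectively. Here $\tau$ denotes the unique
maximum of the density. The wall reflections are $s_1,\dots,s_{N-1}$ with weight $1$ and, in the
Laguerre case, $s_N$ with weight $\ell_N:=b$. We define $\ell(f)$ with these reflections.

\begin{theorem}\label{hermite}
For both ensembles in (\ref{HL}), let $f$ be a real linear form which is not fixed by all wall reflections.
Then $\Var_\kappa f$ is of type $(\pi\ell(f),0,d)$ with $d$ as in (\ref{dvar}).
\end{theorem}

In the Hermite case $\tau$ consists of the zeros of $H_N$. The formula in the abstract therefore holds for
Gaussian $\beta$-ensembles with these zeros in place of the $z_j$.

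\section{Proof of the main results}

The proofs rest on three steps. We first show how the type of a function can be read off from a jump
on the imaginary axis. We then prove the reflection formula, and in the third step we use it to compute
the jumps of means and variances. The letters $c,C$ denote positive constants which may change.

\begin{step}
For $0<\delta\le1$ and $R\ge2$ put
$$H^\pm_{\delta,R}:=\{\kappa\in\C\,|\,\pm\re\kappa>-\delta,\ |\kappa|>R\}.$$
These two sets intersect in an upper and a lower half-strip. Let $\cA$ be the set of all pairs
$F=(F^+,F^-)$ such that, for some $\delta$ and $R$, the function $F^\pm$ is holomorphic and bounded by a
power of $|\kappa|$ on $H^\pm_{\delta,R}$, and the \emph{jump} $[F]:=F^+-F^-$ is $O(e^{-c|\kappa|})$
on the half-strips. We may always decrease $\delta$ and increase $R$. Then $\cA$ is an algebra.
\end{step}

We use Nevanlinna's theorem in the form of \cite{So}: if $F$ is holomorphic for $\re\kappa>R$ and
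satisfies $|F(\kappa)-\sum_{k=0}^{n-1}c_k\kappa^{-k}|\le C^{n+1}n!\,|\kappa|^{-n}$ there for all $n$,
then the conclusion of Proposition \ref{borel} holds for $F$. In particular, $F=0$ if all $c_k$ vanish.
The next lemma is a standard Cauchy--Heine argument.

\begin{lemma}\label{heine}
Let $F\in\cA$.
\begin{enumerate}
\item There is a formal Laurent series $\hat F=\sum_{n\ge n_0}c_n\kappa^{-n}$ such that, for suitable $\delta,R$,
$$\Bigl|F^\pm(\kappa)-\sum_{k<n}c_k\kappa^{-k}\Bigr|\le C^nn!\,|\kappa|^{-n}
\qquad(n\ge1,\ \kappa\in H^\pm_{\delta,R}).$$
\item There are $R_1>0$ and a function $G$, meromorphic at $\infty$, such that for large real $\kappa$,
$$F^+(\kappa)=G(\kappa)+\frac1{2\pi}\int_{|u|\ge R_1}\frac{[F](\ii u)}{\kappa-\ii u}\,du.$$
\item If $\hat F=0$, then $F=0$. If $\hat F\ne0$, then $1/F\in\cA$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F^\pm$ be given on $H^\pm_{\delta,R}$, and let $R_1>R$. Orient the two rays
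$\{\ii u\,|\,|u|\ge R_1\}$ upwards. Let $\Gamma^\pm$ arise by moving them to the line
$\re s=\mp\delta/2$ and joining them to their old endpoints by horizontal segments. The function
$$Y^\pm(\kappa):=\frac1{2\pi\ii}\int_{\Gamma^\pm}\frac{[F](s)}{\kappa-s}\,ds$$
is holomorphic and bounded on $H^\pm_{\delta/4,R_1+1}$, as this set has distance at least $\delta/4$
from $\Gamma^\pm$. By the residue theorem, $Y^+-Y^-=[F]$ on the intersection. So the two functions
$F^\pm-Y^\pm$ form one holomorphic function $G$ of polynomial growth on $|\kappa|>R_1+1$.
Moving $\Gamma^+$ back to the imaginary axis gives (2). Now insert
\begin{equation}\label{geometric}
\frac1{\kappa-s}=\sum_{k=1}^{n-1}\frac{s^{k-1}}{\kappa^k}+\frac{s^{n-1}}{\kappa^n}\cdot\frac\kappa{\kappa-s}
\end{equation}
into $Y^\pm$. We have $|\kappa/(\kappa-s)|\le1+4|s|/\delta$ and
$\int_{\Gamma^\pm}|s|^ne^{-c|s|}|ds|\le C^nn!$. The $n$-th remainder of the Laurent series of $G$ is
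at most $(C/|\kappa|)^n$ for large $|\kappa|$. This proves (1).

If $\hat F=0$, apply Nevanlinna's theorem to $F^+(\kappa)$ and $F^-(-\kappa)$. If $\hat F\ne0$, then (1)
bounds $|F^\pm|$ from below by a power of $|\kappa|$ for large $|\kappa|$, and $[1/F]=-[F]/(F^+F^-)$.
\end{proof}

\begin{lemma}\label{truncation}
Let $F\in\cA$ be such that $F^+(\kappa)$ is bounded for large real $\kappa$. Assume that, for $u\to+\infty$,
$$[F](-\ii u)=\overline{[F](\ii u)}\quad\text{and}\quad
[F](\ii u)=d\,(\ii u)^{-r}e^{-\omega u}\bigl(1+O(1/u)\bigr)$$
with $\omega>0$, an integer $r\ge0$, and a real $d\ne0$. Then $F^+$ is of type $(\omega,r,d)$.
\end{lemma}

\begin{proof}
Put $m:=n-r$, and let $m\ge3$. Lemma \ref{heine}(2) and (\ref{geometric}) give
\begin{align*}
c_n&=\frac d\pi\re\int_0^\infty(\ii u)^{m-1}e^{-\omega u}\bigl(1+O(1/u)\bigr)\,du+O(C^n),\\
\kappa^nR_n(\kappa)&=\frac d\pi\re\int_0^\infty(\ii u)^{m-1}e^{-\omega u}\,
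\frac{1+O(1/u)}{1-\ii u/\kappa}\,du+O(C^n),
\end{align*}
uniformly in $n$ and large $\kappa$. The terms $O(C^n)$ come from $G$ and from the interval $[0,R_1]$.
The first line proves (\ref{type1}).

For the second line put $v:=m/(\omega\kappa)$, and let $h_m(v):=1/(1+v^2)$ for odd $m$ and
$h_m(v):=v/(1+v^2)$ for even $m$. Let $\eta$ be gamma distributed with shape $m$ and mean $1$.
The substitution $u=m\eta/\omega$ yields
$$R_n(\kappa)=\pm\frac{d\,\Gamma(m)}{\pi\kappa^r(\omega\kappa)^m}
\Bigl(\E\,h_m(v\eta)+O\Bigl(\frac1{m\sqrt{1+v^2}}\Bigr)+O\Bigl(\frac{C^m}{\Gamma(m)}\Bigr)\Bigr).$$
The quotient $h_m(v\eta)/h_m(v)$ lies between $\eta^{-2}$ and $\eta^2$. Hence
$\E\,h_m(v\eta)\sim h_m(v)$ for $m\to\infty$, uniformly in $v$. Divided by $h_m(v)$, the first error term is
$O(1/m+1/\kappa)$ for odd $m$ and $O(1/m+\kappa/m^2)$ for even $m$. If $m$ is odd or $m\ge\kappa^{2/3}$,
then $h_m(v)\ge cm^{-3}$, so the second error term is negligible too. Under this condition we obtain
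\begin{equation}\label{remainder}
|R_n(\kappa)|\sim\frac{|d|\,\Gamma(m)}{\pi\kappa^r(\omega\kappa)^m}\,h_m(v)
\sim e(\kappa)\,\frac{2h_m(v)}{\sqrt v}\,e^{\omega\kappa\chi(v)}\qquad(m,\kappa\to\infty)
\end{equation}
by Stirling's formula. Here $e(\kappa)$ is the right-hand side of (\ref{type2}), and
$\chi(v):=v\log v-v+1\ge0$.

For the upper bound take an odd $m$ with $|m-\omega\kappa|\le1$. Then $|R_n(\kappa)|\sim e(\kappa)$.
For this fixed $m$ the middle term of (\ref{remainder}) is a multiple of
$\kappa^{2-n}/(\kappa^2+m^2/\omega^2)$, which decreases in $\kappa$. Hence
$\varepsilon_{F^+}(\kappa)\le(1+o(1))e(\kappa)$.

For the lower bound fix a large $m_0$ and consider three ranges.

(i) Let $m\ge\kappa^{2/3}$. Outside any fixed neighborhood of $v=1$ we have $\chi(v)\ge c(1+v)$ and
$h_m(v)/\sqrt v\ge c\kappa^{-1/2}(1+v)^{-3}$. There the factor after $e(\kappa)$ in (\ref{remainder})
tends to infinity uniformly. As $2h_m(1)=1$, we get $|R_n(\kappa)|\ge(1-o(1))e(\kappa)$ uniformly in this range.

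(ii) Let $m_0\le m<\kappa^{2/3}$, so that $v\to0$ uniformly. For odd $m$, (\ref{remainder}) gives
$|R_n(\kappa)|\ge\exp(-C\kappa^{2/3}\log\kappa)$. For even $m$, the same bound holds for $R_{n+1}(\kappa)$,
and (\ref{remainder}) gives $(2\kappa)^n|R_{n+1}(2\kappa)|\le\frac34\kappa^n|R_{n+1}(\kappa)|$ if $m_0$
and $\kappa$ are large. Since
$$\kappa^nR_n(\kappa)-(2\kappa)^nR_n(2\kappa)=\kappa^nR_{n+1}(\kappa)-(2\kappa)^nR_{n+1}(2\kappa),$$
we have $\max(|R_n(\kappa)|,|R_n(2\kappa)|)\ge2^{-n-3}|R_{n+1}(\kappa)|$. In both cases
$\sup_{\kappa'\ge\kappa}|R_n(\kappa')|$ exceeds $e(\kappa)$ for large $\kappa$, uniformly in $m$.

(iii) For each of the finitely many $n$ with $m<m_0$ we have $R_n(\kappa)\sim c_k\kappa^{-k}$, where
$c_k$ is the first nonzero coefficient with $k\ge n$. It exists by (\ref{type1}).

This proves (\ref{type2}).
\end{proof}

\begin{step}
The hyperplanes $\rho(t)\in\pi\mathbb Z$ cut $\R^N$ into the alcoves $w\tilde A$, $w\in W$. If
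$n_\rho\pi<\rho<(n_\rho+1)\pi$ on the interior of $w\tilde A$, we put
$$L(w):=\sum_\rho\nu_\rho|n_\rho|.$$
This is the total weight of the hyperplanes between $\tilde A$ and $w\tilde A$. The weights of the
hyperplanes are $W$-invariant, and the gallery of a reduced word crosses exactly the separating
hyperplanes, each once (Chapter 4 of \cite{H}). Therefore
\begin{equation}\label{length}
L(w)=\ell_{i_1}+\dots+\ell_{i_k}\quad\text{for every reduced word } w=s_{i_1}\cdots s_{i_k}.
\end{equation}
Let $\rho'$ be the linear part of $\rho$, and consider the norm $\|y\|:=\sum_\rho\nu_\rho|\rho'(y)|$.
For $\tau+y\in w\tilde A$ we have $|\pi L(w)-\|y\||\le C$. So the number of $w$ with $L(w)\le l$ grows
at most polynomially in $l$, and for $f\in\cF$ the supremum of $|f\circ w|$ on $\tilde A$ grows at most
polynomially in $L(w)$.

Put $\Psi:=\Phi/\Phi(\tau)\le1$, and choose $\delta$ so small that $\Psi^{-\delta}$ is integrable on $\tilde A$. Then
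$$I_f(\kappa):=\int_{\tilde A}f\,\Psi^\kappa\,dt$$
is holomorphic for $\re\kappa>-\delta$, and $|I_f|\le C\sup_{\tilde A}|f|$ there with $C$ independent of $f$.
\end{step}

\begin{proposition}[Reflection formula]\label{reflection}
For each $f\in\cF$ there is $K_f\in\cA$ with $K_f^+(\kappa)=\kappa^{N/2}I_f(\kappa)$ and
\begin{equation}\label{refl}
K_f^-(\kappa)=\sum_{w\in W}e^{\pm\ii\pi\kappa L(w)}K^+_{f\circ w}(\kappa)
\end{equation}
on the half-strip with $\pm\im\kappa>0$.
\end{proposition}

\begin{proof}
Let $\lambda$ be the branch of $\log\sin$ on $U:=\C\setminus(]-\infty,0]\cup[\pi,\infty[)$ which is real
on $]0,\pi[$. For $\zeta\in U$ with $\pm\im\zeta\ge0$,
\begin{equation}\label{logsin}
\lambda(\zeta)=\mp\ii\zeta\pm\tfrac{\ii\pi}2-\log2+\Log(1-e^{\pm2\ii\zeta}).
\end{equation}
For $0<\theta<\pi$ and $y\in\R^N$ put $t:=\tau+e^{\ii\theta}y$. Then $\rho(t)=\rho(\tau)+e^{\ii\theta}\rho'(y)$
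lies in $U$ and has distance at least $c\sin\theta$ from $\pi\mathbb Z$. So
$$\Lambda(t):=\sum_\rho\nu_\rho\bigl(\lambda(\rho(t))-\lambda(\rho(\tau))\bigr)$$
is holomorphic near all these points. Since
$c\min(1,\operatorname{dist}(\zeta,\pi\mathbb Z))\le|1-e^{\pm2\ii\zeta}|\le2$ for $\pm\im\zeta\ge0$,
formula (\ref{logsin}) shows that
\begin{equation}\label{Lambda}
\Lambda(t)=-\ii e^{\ii\theta}\|y\|+\Theta,\qquad|\im\Theta|\le C,\qquad-C+C\log\sin\theta\le\re\Theta\le C,
\end{equation}
with $C$ independent of $\theta$ and $y$. Choose $p\ge1$ with $|f(t)|\le C(1+|t|)^pe^{p\|\im t\|}$ on $\C^N$, and put
$$J_f(\kappa):=\int_{\R^N}g(\theta,y)\,dy,\qquad g(\theta,y):=e^{\ii N\theta}f(t)e^{\kappa\Lambda(t)}.$$
By (\ref{Lambda}), $g$ decays exponentially in $y$, locally uniformly in $(\theta,\kappa)$, as long as
$\im((\kappa+p)e^{\ii\theta})<0$. For $\kappa\notin[-p,\infty[$ these $\theta$ form a nonempty interval.
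As $\partial_\theta g=\ii\operatorname{div}_y(yg)$, the divergence theorem shows that the integral is
constant on this interval. Thus $J_f$ is a holomorphic function on $\C\setminus[-p,\infty[$.

We next let the contour tend to $\R^N$. By (\ref{logsin}), $\lambda$ has the boundary values
$\lambda(\xi\pm\ii0)=\log|\sin\xi|\mp\ii\pi n$ for $n\pi<\xi<(n+1)\pi$. Let $\tau+y$ lie in the interior of
$w\tilde A$. For $\theta\downarrow0$, the point $\rho(t)$ approaches the real axis from above if
$n_\rho>0$ and from below if $n_\rho<0$. Hence $\Lambda(t)\to\log\Psi(\tau+y)-\ii\pi L(w)$.
If $\re\kappa\ge0$ and $\im\kappa<0$, then (\ref{Lambda}) bounds $|g|$ for small $\theta$ by
$C(\kappa)(1+|y|)^pe^{\|y\|\im\kappa/2}$. Dominated convergence and the invariance of $\Psi$ give
\begin{equation}\label{lower}
J_f(\kappa)=\sum_we^{-\ii\pi\kappa L(w)}I_{f\circ w}(\kappa)\qquad(\im\kappa<0).
\end{equation}
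For $\theta\uparrow\pi$ we have $t\to\tau-y$, and the two sides of the real axis are interchanged. In the same way,
\begin{equation}\label{upper}
J_f(\kappa)=(-1)^N\sum_we^{\ii\pi\kappa L(w)}I_{f\circ w}(\kappa)\qquad(\im\kappa>0).
\end{equation}
Both series converge locally uniformly for $\re\kappa>-\delta$ in their half-planes, so the identities
extend to this range. In particular, $J_f$ is bounded on the half-strips.

Now let $\re\kappa<0$ and $|\kappa|\ge p+1$. Choose $\theta\in\,]0,\pi[$ with $\kappa e^{\ii\theta}=-\ii|\kappa|$.
This $\theta$ is admissible, and $\re\kappa=-|\kappa|\sin\theta$. As $\sin\theta\log\sin\theta$ is bounded,
(\ref{Lambda}) gives $\re(\kappa\Lambda(t))\le|\kappa|(C-\|y\|)$. Moreover, for real $u$,
$$\frac d{du}\re\bigl(\kappa\lambda(\rho(\tau)+e^{\ii\theta}u)\bigr)=|\kappa|\im\cot(\rho(\tau)+e^{\ii\theta}u)$$
has the sign of $-u$. Hence also $\re(\kappa\Lambda(t))\le0$, and so
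$$|g(\theta,y)|\le C(1+|y|)^p\exp\bigl(p\|y\|-(p+1)\max(\|y\|-C,0)\bigr).$$
This bound is integrable and independent of $\kappa$. Thus $J_f$ is bounded on $H^-_{\delta,p+1}$.

Finally put $K_f^-:=\kappa^{N/2}J_f$ with $-2\pi<\arg\kappa<0$, and use the principal branch in $K_f^+$.
The two branches agree on the lower half-strip and differ by the factor $(-1)^N$ on the upper one. So
(\ref{lower}) and (\ref{upper}) become (\ref{refl}). The terms with $w\ne\mathrm{id}$ have an exponentially
small sum, whence $K_f\in\cA$.
\end{proof}

\begin{step}
As $K_1\ne0$, Lemma \ref{heine}(3) shows that $M_f:=K_f/K_1\in\cA$. For large real $\kappa$ we have
$M_f^+(\kappa)=\E_\kappa f$. So $\hat M_f$ is a real power series in $1/\kappa$ with constant term $f(\tau)$.
By (\ref{refl}), for large $u>0$,
\begin{equation}\label{average}
M_f^-(\pm\ii u)=\frac{\sum_we^{-\pi uL(w)}M^+_{f\circ w}(\pm\ii u)}{\sum_we^{-\pi uL(w)}}.
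\end{equation}
In particular, both $M_f^+$ and $M_f^-$ take conjugate values at $\ii u$ and $-\ii u$. Moreover,
$|M_g^+(\ii u)|\le u^C\sup_{\tilde A}|g|$ for $u\ge C$, with $C$ independent of $g\in\cF$. The values of
$L$ form a discrete set. Hence, for fixed $f$ and $\ell\ge0$,
\begin{equation}\label{tail}
\sum_{L(w)>\ell}e^{-\pi uL(w)}\bigl(1+|M^+_{f\circ w}(\ii u)|\bigr)=O(e^{-(\pi\ell+c)u}).
\end{equation}
We put
$$\Omega_\ell f:=\sum_{L(w)=\ell}f\circ w,\qquad\Delta_\ell f:=\sum_{i:\ \ell_i=\ell}(f-f\circ s_i),$$
$$\cN:=\{f\in\cF\,|\,\E_\kappa f=0\text{ for all }\kappa\ge0\}.$$
By Lemma \ref{heine}(3) and the analyticity of $I_f$, we have $f\in\cN$ if and only if $\hat M_f=0$,
and then $M_f=0$. Elements of $\cN$ vanish at $\tau$.
\end{step}

\begin{proposition}\label{criterion}
Let $f\in\cF$ and $0<\ell<\infty$.
\begin{enumerate}
\item If $f\in\cN$, then $\Omega_\ell f\in\cN$. If in addition $\ell\le\ell(f)$, then $\Delta_\ell f\in\cN$.
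\item Let $\ell\le\ell(f)$ and $\Delta_\ell f\notin\cN$, and let $d\kappa^{-r}$ be the leading term of
$\hat M_{\Delta_\ell f}$. Then $\E_\kappa f$ is of type $(\pi\ell,r,d)$.
\item If the number $d$ defined by the sum in (\ref{dvar}) is nonzero, then $\Var_\kappa f$ is of type
$(\pi\ell(f),0,d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $\ell\le\ell(f)$, $L(w)\le\ell$ and $f\circ w\ne f$. A reduced word of $w$ then contains a
reflection $s_i$ which does not fix $f$, and (\ref{length}) forces $w=s_i$ and $\ell_i=\ell$. Hence
\begin{equation}\label{lowest}
f\circ w=f\ \text{ if }L(w)<\ell,\qquad\sum_{L(w)=\ell}(f-f\circ w)=\Delta_\ell f\qquad(\ell\le\ell(f)).
\end{equation}

(1) Assume that the first claim fails, and take the least $\ell$ with $\Omega_\ell f\notin\cN$.
As $M_f^-=0$, the numerator in (\ref{average}) vanishes. Its terms with $L(w)<\ell$ add up to zero. So
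(\ref{tail}) gives $M^+_{\Omega_\ell f}(\ii u)=O(e^{-cu})$. By Lemma \ref{heine}(1) this means
$\hat M_{\Omega_\ell f}=0$, a contradiction. The second claim now follows from (\ref{lowest}).

(2) By (\ref{average}), (\ref{tail}) and (\ref{lowest}), for $\ell\le\ell(f)$,
\begin{equation}\label{jump}
[M_f](\ii u)=e^{-\pi\ell u}\bigl(M^+_{\Delta_\ell f}(\ii u)+O(e^{-cu})\bigr).
\end{equation}
Now apply Lemma \ref{heine}(1) to $M_{\Delta_\ell f}$ and Lemma \ref{truncation} to $M_f$.

(3) The pair $V:=M_{f^2}-M_f^2\in\cA$ has $V^+(\kappa)=\Var_\kappa f$ and
$[V]=[M_{f^2}]-(M_f^++M_f^-)[M_f]$. Put $\ell:=\ell(f)\le\ell(f^2)$. Then (\ref{jump}) gives
$$[V](\ii u)=e^{-\pi\ell u}\bigl((\Delta_\ell(f^2)-2f\Delta_\ell f)(\tau)+O(1/u)\bigr).$$
Since $f^2-g^2-2f(f-g)=-(f-g)^2$, the constant in the bracket is $d$, and Lemma \ref{truncation} applies.
\end{proof}

We can now prove the results of Section 2.

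\begin{proof}[Proof of Proposition \ref{borel}]
Apply Lemma \ref{heine}(1) and Nevanlinna's theorem to $M_f$ and to $M_{f^2}-M_f^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{variances}]
The function $f$ is not $W$-invariant, so there is an $i$ with $\ell_i=\ell(f)$ and $f\circ s_i\ne f$.
If $f$ is linear in $t$, then $f-f\circ s_i$ is an affine function whose zero set is the hyperplane of $s_i$.
If $f$ is linear in $x$, then $f-f\circ s_i$ is a nonzero multiple of $x_{i+1}-x_i$. In both cases it
does not vanish at $\tau$. So $d<0$, and Proposition \ref{criterion}(3) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
The reflections $s_0$ and $s_N$ fix every polynomial $g$ in $x$. So $\ell(g)\ge1$ and
$\Delta_1g=\sum_{i=1}^{N-1}(g-g\circ s_i)$. If $\Delta_1f\notin\cN$, then Proposition \ref{criterion}(2)
gives the second alternative. Otherwise, $\Delta_1^kf\in\cN$ for all $k\ge1$ by Proposition \ref{criterion}(1).

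Consider the polynomials of degree at most $\deg f$, with the monomials as an orthonormal basis. On this
space $\Delta_1$ is symmetric, and $2\langle\Delta_1g,g\rangle$ is the sum of the squared norms of the
$g-g\circ s_i$. So its kernel consists of the symmetric polynomials, and $f^{\rm sym}$ is the orthogonal
projection of $f$ onto the kernel. By the spectral theorem, $f-f^{\rm sym}$ is a linear combination of the
$\Delta_1^kf$ with $k\ge1$. It thus lies in $\cN$.

The rationality of $\E_\kappa f^{\rm sym}$ is known. Indeed, $f^{\rm sym}$ is a combination of Jack
polynomials with parameter $2/\kappa$ in the variables $(1+x_j)/2$, with coefficients rational in $\kappa$.
By Kadell's integral, the means of these Jack polynomials are rational in the parameters of the Selberg
density; see \cite{FW}. A rational function has a convergent expansion, so the alternatives exclude each other.
\end{proof}

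\begin{proof}[Proof of Theorem \ref{means}]
For $a=0$ the ensemble is invariant under $t_i\mapsto\frac\pi2-t_{N+1-i}$, which gives the first statement.
In the remaining cases, by Proposition \ref{criterion}(2), we have to show that $\Delta_1x_j\notin\cN$ and
$\Delta_{\ell(t_j)}t_j\notin\cN$. With $x_0:=x_1$ and $x_{N+1}:=x_N$ we have
\begin{equation}\label{second}
\Delta_1x_i=2x_i-x_{i-1}-x_{i+1}\ \ (1\le i\le N),\qquad\Delta_1t_i=2t_i-t_{i-1}-t_{i+1}\ \ (1<i<N).
\end{equation}
This proves the last statement of the theorem, which covers $x_1$ and $x_N$.

For $t_1$ and $t_N$ we use the value $\kappa=0$. There the $t_i$ are uniform order statistics, so
$\E_0t_i=\frac\pi2-ih$ with $h:=\pi/(2N+2)$. For $b<1$, $b=1$ and $b>1$, the function
$\Delta_{\ell(t_1)}t_1$ equals $2t_1-\pi$, $3t_1-t_2-\pi$ and $t_1-t_2$, with means $-2h$, $-h$ and $h$.
For $a+b<1$, $a+b=1$ and $a+b>1$, the means of $\Delta_{\ell(t_N)}t_N$ are likewise $2h$, $h$ and $-h$. Thus
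\begin{equation}\label{outer}
\E_0\,\Delta_{\ell(t_e)}t_e\ne0\qquad(e=1,N).
\end{equation}

Now let $1<j<N$, let $y$ stand for $x$ or $t$, and assume that $\Delta_1y_j\in\cN$. Put
$$g_k:=y_{j-k}+y_{j+k}-2y_j,\qquad q:=\min(j-1,N-j).$$
Then $g_0=0$ and $g_1=-\Delta_1y_j$. For $1\le k<q$ we have $\ell(g_k)\ge1$ and, by (\ref{second}),
\begin{equation}\label{recursion}
\Delta_1g_k=2g_k-g_{k-1}-g_{k+1}+2g_1.
\end{equation}
Proposition \ref{criterion}(1) and induction give $g_1,\dots,g_q\in\cN$. We derive a contradiction in each
of four cases.

(i) Let $y=x$ and $2j\ne N+1$. Then (\ref{recursion}) also holds for $k=q$, so $g_{q+1}-g_q\in\cN$.
This function is $\pm(x_{i+1}-x_i)$ for some $1\le i<N$, and it does not vanish at $\tau$.

(ii) Let $y=x$, $2j=N+1$ and $a>0$. Then $z_i+z_{N+1-i}=2z_j$ for all $i$. So the left-hand side of
(\ref{stieltjes}) changes its sign under $i\mapsto N+1-i$. For $i=j$ this gives $(a+2b)z_j+a=0$, and the
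right-hand side becomes $(a+2b)(z_i-z_j)/(2(1-z_i^2))$. For $i=1$ we now get $z_1^2=z_N^2$. Hence $z_j=0$
and $a=0$, which was excluded.

(iii) Let $y=t$ and $2j\ne N+1$. Then $g_q$ contains exactly one variable $t_e$ with $e\in\{1,N\}$.
Put $\ell:=\ell(t_e)$. By (\ref{ell-t}) we have $\ell\le\ell(g_q)$, so $\Delta_\ell g_q\in\cN$.
For $1<i<N$ the function $\Delta_\ell t_i$ is zero or a second difference, so $\E_0\Delta_\ell t_i=0$.
Hence $\E_0\Delta_\ell t_e=0$, contrary to (\ref{outer}).

(iv) Let $y=t$, $2j=N+1$ and $a>0$. The span $Z\subset\cN$ of $g_1,\dots,g_q$ consists of the linear forms
with coefficient sum zero which are invariant under the reversal $t_i\mapsto t_{N+1-i}$. As $a>0$, the
elements $w$ with $L(w)=b$ are $s_0$ and the permutations with exactly $b$ inversions, if there are any.
This set of permutations is invariant under conjugation by the reversal, so its sum maps $Z$ into $Z$.
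Since $\Omega_bg_q\in\cN$, we get $g_q\circ s_0\in\cN$. But $g_q-g_q\circ s_0=2t_1-\pi$ does not vanish at $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hermite}]
Write the bracket in (\ref{HL}) as $e^{-|t|^2/2}P(t)$ with $P=\prod_\rho\rho^{\nu_\rho}$, where the $\rho$ are now
linear forms. Let $\nu:=\sum_\rho\nu_\rho$ be the degree of $P$; then $|\tau|^2=\nu$. Let $W$ be the finite
reflection group, $L(w)$ the total weight of the separating hyperplanes, and $\cF$ the algebra of real
polynomials. Put
$$\Lambda(t):=\sum_\rho\nu_\rho\Log\frac{\rho(t)}{\rho(\tau)}-\frac12\Bigl(\sum_it_i^2-\nu\Bigr),$$
and let $I_f(\kappa)$ be the integral of $fe^{\kappa\Lambda}$ over the chamber. It suffices to prove
Proposition \ref{reflection} in this setting. Step 3 and the proof of Theorem \ref{variances} then apply
with finite sums, and (\ref{tail}) is immediate.

We may assume that $f$ is homogeneous of degree $k$. With $s:=\kappa\nu/2$, polar coordinates give
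$$I_f(\kappa)=C\,e^{s}s^{-s-(N+k)/2}\,\Gamma\bigl(s+\tfrac{N+k}2\bigr)
\int f(\sigma)\Bigl(\frac{P(\sigma)}{P(\tau)}\Bigr)^\kappa d\sigma.$$
The integral is over the part of the sphere $|\sigma|^2=\nu$ in the chamber, where $P\le P(\tau)$.
So, for small $\delta$, $I_f$ is holomorphic on $\{\re\kappa>-\delta\}\,\setminus\,]-\infty,0]$.
By Stirling's formula it is bounded on $H^+_{\delta,2}$.

Define $J_f$ as before. The integral now converges for $|\arg\kappa+2\theta|<\pi/2$, with Gaussian decay.
It is again independent of $\theta$, so $J_f$ is holomorphic for $-\frac{5\pi}2<\arg\kappa<\frac\pi2$ on the
Riemann surface of the logarithm. The limit $\theta\downarrow0$ gives the identity in (\ref{lower}) for
$|\arg\kappa|<\frac\pi2$, and $\theta\uparrow\pi$ gives the identity in (\ref{upper}) for
$|\arg\kappa+2\pi|<\frac\pi2$. They extend analytically to the lower and the upper half-strip
respectively, so $J_f$ is bounded there.

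For $\re\kappa\le-\delta/2$ take $\theta$ with $\arg\kappa=-\frac\pi2-\theta$. The derivative of
$\re(\kappa\Log(1+e^{\ii\theta}u))$ in $u$ is $|\kappa|\im(1+e^{\ii\theta}u)^{-1}$, which has the sign of $-u$.
So the logarithms contribute at most $0$ to $\re(\kappa\Lambda(\tau+e^{\ii\theta}y))$, while the quadratic
part contributes exactly $\frac12|y|^2\re\kappa\le-\frac\delta4|y|^2$. Hence $J_f$ is bounded on
$H^-_{\delta,2}$, and $K_f$ is defined as before.
\end{proof}

\begin{thebibliography}{NTW}

\bibitem[AHV]{AHV} S. Andraus, K. Hermann, M. Voit, Limit theorems and soft edge of freezing random matrix
models via dual orthogonal polynomials. arXiv:2009.01418.

\bibitem[AV]{AV} M. Auer, M. Voit, Hua-Pickrell diffusions and differential equations related with
pseudo-Jacobi polynomials. arXiv:2602.14719.

\bibitem[Ba]{Ba} W. Balser, Formal Power Series and Linear Systems of Meromorphic Ordinary Differential
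Equations. Springer, New York, 2000.

\bibitem[BG]{BG} A. Borodin, V. Gorin, General $\beta$-Jacobi corners process and the Gaussian free field.
\textit{Comm. Pure Appl. Math.} 68 (2015), 1774--1844.

\bibitem[Bo]{Bo} W.G.C. Boyd, Gamma function asymptotics by an extension of the method of steepest descents.
\textit{Proc. Roy. Soc. London A} 447 (1994), 609--630.

\bibitem[CLS]{CLS} A. Comtet, P. Le Doussal, N.R. Smith, The Tracy-Widom distribution at large Dyson index.
arXiv:2510.14433.

\bibitem[DE]{DE} I. Dumitriu, A. Edelman, Eigenvalues of Hermite and Laguerre ensembles: large beta asymptotics.
\textit{Ann. Inst. Henri Poincar\'e (B)} 41 (2005), 1083--1099.

\bibitem[FHV]{FHV} M.V. Feigin, M.A. Halln\"as, A.P. Veselov, Baker-Akhiezer functions and generalised
Macdonald-Mehta integrals. \textit{J. Math. Phys.} 54 (2013), 052106.

\bibitem[F]{F} P.J. Forrester, High-low temperature dualities for the classical $\beta$-ensembles.
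arXiv:2103.11250.

\bibitem[FW]{FW} P.J. Forrester, S.O. Warnaar, The importance of the Selberg integral.
\textit{Bull. Amer. Math. Soc.} 45 (2008), 489--534.

\bibitem[GK]{GK} V. Gorin, V. Kleptsyn, Universal objects of the infinite beta random matrix theory.
arXiv:2009.02006.

\bibitem[HV1]{HV1} K. Hermann, M. Voit, Limit theorems for Jacobi ensembles with large parameters.
arXiv:1905.07983.

\bibitem[HV2]{HV2} K. Hermann, M. Voit, On the extremal eigenvalues of Jacobi ensembles at zero temperature.
arXiv:2502.01369.

\bibitem[H]{H} J.E. Humphreys, Reflection Groups and Coxeter Groups. Cambridge University Press, 1990.

\bibitem[KS]{KS} X. Kervyn, S. Stieberger, Resurgence of high-energy string amplitudes. arXiv:2604.07444.

\bibitem[M]{M} J. Matuzas, The second pole of Witten zeta functions and exact evaluations in types $F_4$
and $D_5$. arXiv:2608.16363.

\bibitem[NTW]{NTW} F. Nakano, K.D. Trinh, Z. Wang, Beta ensembles in the freezing regime and finite free
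convolutions. arXiv:2603.01356.

\bibitem[So]{So} A.D. Sokal, An improvement of Watson's theorem on Borel summability.
\textit{J. Math. Phys.} 21 (1980), 261--263.

\bibitem[Va]{Va} A. Varchenko, Bilinear form of real configuration of hyperplanes.
\textit{Adv. Math.} 97 (1993), 110--144.

\bibitem[Vo]{Vo} M. Voit, Central limit theorems for multivariate Bessel processes in the freezing regime.
\textit{J. Approx. Theory} 239 (2019), 210--231.

\end{thebibliography}
\end{document}
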